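\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sg}{\mathbb S}
\newcommand{\Tg}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\Dom}{\mathcal D}
\newcommand{\Hs}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\Lb}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf Motion planning for multi-dimensional parabolic\\[1ex]
equations using a static linear boundary feedback}
\end{center}
\begin{center}
Claude\\
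Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We study a self-adjoint linear parabolic equation on a smooth bounded domain of dimension at least two, with a Dirichlet input and a flux measurement on the same, arbitrarily small, open part of the boundary. We assume null controllability in every time, which is known for the heat equation and for a class of equations with discontinuous coefficients. For each $T>0$ we prove that there is a linear, time-invariant and memoryless relation between the input and the flux under which the equation is well posed in $L^2$ and every solution is zero at time $T$. Adding a constant to this relation transfers the equation from any unknown initial state to any chosen steady state in time $T$. The relation also defines a flat output whose parametrization is an integral over a time window of length $T$, so that no Gevrey regularity is needed. The gain is nonlocal in space and the inputs take values in $H^{-1/2}$. Inputs with values in $L^2$ are obtained if the relation may contain the time derivative of the input. We also prove that no gain of finite rank can work, so the result is false in dimension one.
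\end{abstract}

\section{Introduction}\label{sec1}

Start-up, shutdown and set point change of a diffusion process all ask for a boundary input that brings a parabolic partial differential equation (PDE) exactly to a steady state in a given time. The flatness approach \cite{FLMR} solves this problem by writing the state and the input as series in the time derivatives of a flat output, which is then chosen in a Gevrey class. This was done for 1D equations in \cite{LMR}, \cite{MRR16} and for product domains in \cite{MK}, \cite{MRR14}. Chatterjee and Natarajan \cite{CN} obtained the input for 1D equations with discontinuous coefficients as a limit of inputs designed for finite-difference models. All these inputs are open-loop, and computing them requires the initial state. In this paper we ask whether one fixed linear boundary condition can perform all such transfers, with no knowledge of the initial state.

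For a vibrating string the answer is yes: a matched damper removes every wave in finite time. See \cite{Maj}, \cite{PR} for such results on hyperbolic equations and \cite{MRFR} for flat parametrizations using delays. For parabolic equations there is an obstacle. The usual static linear feedbacks give analytic semigroups, and a nonzero solution then never reaches zero. Such feedbacks can achieve any prescribed exponential rate; see \cite{GHMXZ}, \cite{XXZ} for recent quantitative results. Convergence in finite time has been obtained with time-varying feedbacks, in \cite{CorNg}, \cite{EPEP} for 1D equations and in \cite{Xia} for the internally controlled heat equation in any dimension, and with nonlinear distributed feedbacks in \cite{PCR}. To our knowledge it has not been obtained with a static linear feedback. On the spectral side, Biyarov \cite{Biy16}, \cite{Biy23} asked whether any realization of the Laplacian has a compact inverse and empty spectrum, and he excluded this for wide classes of boundary conditions.

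We prove that a static linear boundary feedback does suffice in dimension $d\geq2$, for self-adjoint equations that are null controllable in every time. The feedback acts and measures on an arbitrary open part of the boundary. The closed loop generates a strongly continuous semigroup on $L^2(\Omega)$ which vanishes at the prescribed time. In particular, the heat equation has a well-posed, time-invariant, linear boundary condition for which backward uniqueness fails for every solution. The generator has empty spectrum; we do not claim that its inverse is compact. In an abstract setting we show that such feedbacks exist for all times if and only if the system is null controllable in every time and has infinitely many inputs.

The proof rests on the following observation. When $d\geq2$, the harmonic extensions of rapidly oscillating boundary data form an infinite-dimensional part of the state space that hardly interacts with the rest. A static boundary condition can use this part as the memory of a dynamic controller. The small remaining interaction destroys exactness, and we remove its effect by an iteration.

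Several ingredients come from earlier work. The description of boundary conditions by operators on a space of harmonic functions is due to Krein, Vishik, Birman and Grubb, see \cite{Vis}, \cite{Gru}. Delays were used for spectrum assignment and finite-time estimation in \cite{MO}, \cite{EK}. Taking a space of trajectories as a state space is standard in behavioral system theory \cite{Wil}. Designing a closed-loop response subject to a left and a right constraint is the viewpoint of \cite{WMD}, and a heat kernel with bounded support in time was constructed in \cite{Jon}. Our embedding step is an elementary case of absorption up to approximate unitary equivalence \cite{Voi}. As in \cite{CN}, an exact solution is obtained as a limit of finite-difference designs, but here it is the controller that is discretized.

Section \ref{sec2} states the problem and describes the solution. In Section \ref{sec3} we construct an exact controller containing a delay line. In Section \ref{sec4} we replace it, up to a small error, by a static gain. The iteration and the main result are in Section \ref{sec5}. Section \ref{sec6} shows that the hypotheses are necessary.

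{\em Notations and definitions}: Hilbert spaces are real and separable, and are complexified when spectra or contour integrals are used. The bounded operators from $X$ to $Y$ form $\Lb(X,Y)$, and $\Lb(X)=\Lb(X,X)$. We write $G\geq-\kappa$ if $\ip{Gg}{g}\geq-\kappa\|g\|^2$ for all $g$; here $G$ need not be self-adjoint. Convolution in time is denoted by $*$. For a smooth operator-valued function $F$ and a compact interval $J$ we let
$$|F|_J=\max_{0\leq k\leq6}\ \sup_{t\in J}\|F^{(k)}(t)\|.$$

\section{Problem and solution}\label{sec2}

Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary and let $\Gamma\subset\partial\Omega$ be open and nonempty. Consider
\begin{align}
&u_t=\operatorname{div}(\theta\nabla u)+\lambda u\quad\text{in }\Omega,\label{eq:pde1}\\
&u=f\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega\setminus\Gamma,\label{eq:pde2}
\end{align}
with input $f$. Here $\lambda\in L^\infty(\Omega)$, and $\theta(x)$ is a bounded, measurable, symmetric and uniformly positive matrix which is smooth near $\partial\Omega$. We assume the following.
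\begin{itemize}
\item[(NC)] For every $\delta>0$, each initial state in $L^2(\Omega)$ can be steered to zero at time $\delta$ by some $f\in L^2((0,\delta)\times\Gamma)$.
\end{itemize}
This holds for every $\Gamma$ if $\theta$ is smooth on $\overline\Omega$ \cite{FI}, \cite{LR}. It also holds if $\theta$ is scalar and piecewise smooth, with a jump across a smooth closed hypersurface in $\Omega$ \cite{LRR}. In both cases one enlarges $\Omega$ through $\Gamma$, applies the cited interior controllability result in the added region, and takes the trace on $\Gamma$.

Fix $\mu\in\R$ such that the Dirichlet realization $A$ of $\operatorname{div}(\theta\nabla\,\cdot)+\lambda-\mu$ is negative definite. For the heat equation one may take $\mu=0$. Let $S=A^{-1}$ and let $\partial_\nu$ be the outward conormal derivative. Let $U$ be the closure of $L^2(\Gamma)$ in $H^{-1/2}(\partial\Omega)$. Its dual is the space $H^{1/2}(\Gamma)$ of restrictions to $\Gamma$ of functions in $H^{1/2}(\partial\Omega)$. The solution $Df$ of the stationary problem for $\operatorname{div}(\theta\nabla\,\cdot)+\lambda-\mu$ with boundary value $f\in U$ is defined by
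\begin{equation}\label{eq:D}
\ip{Df}{w}=\ip{f}{\partial_\nu Sw}\qquad\forall\,w\in L^2(\Omega).
\end{equation}
Since $\partial_\nu S$ maps $L^2(\Omega)$ boundedly onto $H^{1/2}(\partial\Omega)$, the map $D$ is an isomorphism of $U$ onto a closed subspace of $L^2(\Omega)$. The PDE \eqref{eq:pde1}--\eqref{eq:pde2} and its measured output $z$ are
\begin{equation}\label{eq:plant}
u-Df=S(u_t-\mu u),\qquad z=\partial_\nu(u-Df)\big|_\Gamma .
\end{equation}
So $z$ is the flux on $\Gamma$ minus the Dirichlet-to-Neumann map of $f$, and it is determined by the present Cauchy data on $\Gamma$. A {\em smooth trajectory} is a solution of \eqref{eq:plant} which is $C^\infty$ in time with values in $L^2(\Omega)\times U$. A {\em steady state} $u_{ss}$ is a constant trajectory, and we denote its input and output by $f_{ss}$ and $z_{ss}$. If $\mu=0$ then $z_{ss}=0$.

\begin{framed}
\begin{problem}\label{prob}
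Given $T>0$, find $K\in\Lb(H^{1/2}(\Gamma),U)$ such that \eqref{eq:plant} with the feedback
\begin{equation}\label{eq:law}
f(t)=Kz(t)+y(t)
\end{equation}
is well posed in $L^2(\Omega)$ and has the following property. For every initial state $u_0\in L^2(\Omega)$ and every steady state $u_{ss}$, the constant signal $y=f_{ss}-Kz_{ss}$ gives $u(t)=u_{ss}$ for all $t\geq T$.
\end{problem}
\end{framed}

\subsection{Solution to the motion planning problem}\label{sec21}

For $y=0$ the closed-loop operator is
\begin{equation}\label{eq:AK}
\begin{gathered}
\Dom(\A)=\big\{Sw+Df:\ w\in L^2(\Omega),\ f=K(\partial_\nu Sw|_\Gamma)\big\},\\
\A u=w+\mu u\quad\text{for }u=Sw+Df .
\end{gathered}
\end{equation}
It is the differential operator in \eqref{eq:pde1} with the boundary condition $f=Kz$. Suppose that $d\geq2$ and that (NC) holds. In Theorem \ref{th:main} we find $K$ such that $\A$ generates a strongly continuous semigroup $\Tg$ on $L^2(\Omega)$ with $\Tg_T=0$. Each $y\in U$ is then the value of $f-Kz$ at exactly one steady state $Wy$. For $u_0\in L^2(\Omega)$ and $y\in C^1([0,\infty);U)$, the mild solution of \eqref{eq:plant}--\eqref{eq:law} is
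\begin{equation}\label{eq:mild}
u(t)=Wy(t)+\Tg_t\big[u_0-Wy(0)\big]-\int_0^t\Tg_sW\dot y(t-s)\dd s .
\end{equation}
For $t\geq T$ the initial state drops out and
\begin{equation}\label{eq:flat}
u(t)=Wy(t)-\int_0^T\Tg_sW\dot y(t-s)\dd s .
\end{equation}
Taking $y$ constant solves Problem \ref{prob}. Formula \eqref{eq:flat} also says that $y=f-Kz$ is a flat output, in the sense used for systems with distributed delays.

The gain is constructed as follows. Suppose that some static gain makes all solutions small near a time $\tau$. Using null controllability, we attach a weakly coupled delay line which makes them exactly zero shortly after $\tau$. We replace the delay line by a finite-difference approximation and then store its state in high-frequency boundary data. The result is a new static gain, close to the old one on any given compact set, whose error is as small as we wish. The losses in time and in the growth rate are summable, so the closed loops converge.

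\begin{remark}\label{rm:limits}
The gain $K$ depends on $T$, is nonlocal on $\Gamma$, and is given by a limit rather than by a closed formula. We do not estimate its size. We do not know whether \eqref{eq:law} can be chosen so that all inputs lie in $L^2((0,T)\times\Gamma)$. Theorem \ref{th:main}(c) achieves this with a law containing $\dot f$. Drift terms and sensors located away from the actuator are not treated.
\end{remark}

\section{Feedback through a delay line}\label{sec3}

We work in an abstract setting. Let $X$ be a Hilbert space. Let $X_1$ be an infinite-dimensional Hilbert space, with inner product $(\cdot,\cdot)_1$, which is compactly embedded in $X$. Let $\Hs$ be a closed subspace of $X$, with orthogonal projection $P$, such that
\begin{equation}\label{eq:H}
X_1\cap\Hs=\{0\},\qquad X_1+\Hs\ \text{ is dense in }X.
\end{equation}
Define $S\in\Lb(X,X_1)$ by $(Sw,\varphi)_1=-\ip w\varphi$ for all $\varphi\in X_1$. As an operator on $X$, $S$ is compact, self-adjoint, nonpositive and of infinite rank. The {\em plant} is the relation $u-S\dot u\in\Hs$, with input $u-S\dot u$ and output $P\dot u$. The example to keep in mind is $X=L^2(\Omega)$, $X_1=H^1_0(\Omega)$ and $\Hs=DU$.

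The plant is {\em null controllable in time $\delta$} if for each $x\in X$ there is a $u\in L^2(0,\infty;X)$, vanishing for $t>\delta$, such that
\begin{equation}\label{eq:NC}
\int_0^tu(s)\dd s-S\big(u(t)-x\big)\in\Hs\qquad\text{for a.e. }t>0.
\end{equation}
In Sections \ref{sec3} and \ref{sec4} we assume that this holds for every $\delta>0$ and that $\dim\Hs=\infty$.

\subsection{Preliminary lemmas}

Each $u$ in $\V=X_1+\Hs$ splits uniquely as $u=u^\circ+\gamma u$ with $u^\circ\in X_1$ and $\gamma u\in\Hs$. With the norm given by $\|u\|_\V^2=\|u^\circ\|_1^2+\|\gamma u\|^2$, the space $\V$ is a Hilbert space densely embedded in $X$. For $G\in\Lb(\Hs)$, extended by zero on $\Hs^\perp$ when necessary, let
$$a_G(u,\varphi)=(u^\circ,\varphi^\circ)_1+\ip{G\gamma u}{\gamma\varphi},\qquad u,\varphi\in\V .$$
Let $-A_G$ be the operator in $X$ associated with this form. Testing with $\varphi\in X_1$ and with $\varphi\in\Hs$ gives
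\begin{equation}\label{eq:AG}
A_Gu=w\quad\Longleftrightarrow\quad u-Sw\in\Hs\ \text{ and }\ Pw+G(u-Sw)=0 .
\end{equation}
Thus $A_G$ is the plant under a static output feedback. It is important below that the constants in the next lemma do not depend on $\|G\|$.

\begin{framed}
\begin{lemma}\label{lm:form}
For each $\kappa\geq0$ there is an $\omega>0$ such that every $G\geq-\kappa$ satisfies
\begin{equation}\label{eq:coer}
a_G(u,u)+\omega\|u\|^2\geq\tfrac12\|u\|_\V^2\qquad\forall\,u\in\V .
\end{equation}
The operator $A_G$ generates an analytic semigroup $\Sg^G$ with $\|\Sg^G_t\|\leq e^{\omega t}$, and $A_G^*=A_{G^*}$. For $x\in X$ and $p\in L^2(0,t_1;\V')$, the problem $\ip{\dot u}\varphi+a_G(u,\varphi)=\ip p\varphi$ for all $\varphi\in\V$, $u(0)=x$, has a unique solution, and
\begin{equation}\label{eq:energy}
\|u\|_{C([0,t_1];X)}+\|u\|_{L^2(0,t_1;\V)}\leq C(\kappa,t_1)\big(\|x\|+\|p\|_{L^2(0,t_1;\V')}\big).
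\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
For each $\epsilon>0$ there is a $C_\epsilon$ such that $\|\varphi\|\leq\epsilon\|\varphi\|_1+C_\epsilon\|(I-P)\varphi\|$ on $X_1$. Otherwise some sequence of unit vectors of $X_1$ would converge, weakly in $X_1$ and strongly in $X$, to a nonzero element of $X_1\cap\Hs$. Since $(I-P)u^\circ=(I-P)u$, we get $\|\gamma u\|\leq\epsilon\|u^\circ\|_1+(1+C_\epsilon)\|u\|$. Hence $(\kappa+\frac12)\|\gamma u\|^2\leq\frac12\|u^\circ\|_1^2+\omega\|u\|^2$ for some $\omega$, which gives \eqref{eq:coer}. The other statements are the standard consequences of coercivity \cite{DL}.
\end{proof}

For $x\in X$ and $v\in L^2(0,\infty;\Hs)$, let $\xi=\xi[x,v]$ be the solution of
\begin{equation}\label{eq:forced}
\ip{\dot\xi}\varphi+a_G(\xi,\varphi)=\ip v{\gamma\varphi}\quad\forall\,\varphi\in\V,\qquad\xi(0)=x .
\end{equation}
If $v$ is smooth, then $\xi$ is smooth for $t>0$ with values in $\V$. For smooth $\xi$, the equation in \eqref{eq:forced} is equivalent to
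\begin{equation}\label{eq:strong}
\xi-S\dot\xi=\gamma\xi,\qquad P\dot\xi+G\gamma\xi=v .
\end{equation}

\begin{framed}
\begin{lemma}\label{lm:RN}
For each $\delta>0$ there are norm continuous functions $R,N:\R\to\Lb(X)$, with compact operators as values and vanishing for $t\leq0$, such that $R$ is constant on $[\delta,\infty)$, $N(t)X\subset\Hs$ and
\begin{equation}\label{eq:N}
N(t)=\int_0^tR(s)\dd s-S\big(R(t)-tI\big)\qquad\forall\,t\geq0 .
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
The pairs $(x,u)$ satisfying \eqref{eq:NC} with $u=0$ after time $\delta/2$ form a closed subspace which projects onto $X$. So we can select $u=u_x$ linearly and boundedly in $x$. Define $e^{t/S}$ for $t>0$ by the spectral theorem, with the value $0$ on $\ker S$. It is compact and $\int_0^te^{s/S}\dd s=S(e^{t/S}-I)$.

Given $x$, put $x_1=e^{(\delta/2)/S}x$. Let $u(t)=e^{t/S}x$ for $t\leq\delta/2$ and $u(t)=u_{x_1}(t-\delta/2)$ afterwards. Then \eqref{eq:NC} holds and $u=0$ after time $\delta$. The operators $R(t)x=\int_0^tu(s)\dd s$ are compact and H\"older continuous in $t$. Define $N$ by \eqref{eq:N}. Integrating \eqref{eq:NC} shows that $N(t)X\subset\Hs$.
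\end{proof}

We fix such a pair $R,N$ for each $\delta$. Let $\K_\delta$ be the closure of $\{N(t)x:0\leq t\leq3\delta,\ \|x\|\leq1\}$. It is a compact subset of $\Hs$.

\subsection{Construction of the delay line}\label{sec32}

From now until the end of Section \ref{sec4}, we fix $G\in\Lb(\Hs)$, $\kappa\geq0$ and $\tau,\delta,b,\varepsilon>0$ such that
\begin{equation}\label{eq:hyp}
G\geq-\kappa,\qquad\|Gg\|+\|G^*g\|\leq b\quad\forall\,g\in\K_\delta,\qquad|\Sg^G|_{[\tau,\tau+\delta]}\leq\varepsilon .
\end{equation}
Put $\tau_*=\tau+3\delta$. The next lemma gives a small open-loop input which removes what is left of the solution. Property (ii) will allow us to generate this input from the boundary data alone.

\begin{framed}
\begin{lemma}\label{lm:cut}
There is a function $\Upsilon\in C^\infty(\R;\Lb(X,\Hs))$, supported in $[\tau,\tau_*]$, such that the following hold with $\Theta=\Upsilon-\Upsilon'S$ and $\Xi=\Upsilon'P+\Theta G$.
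\begin{itemize}
\item[(i)] For each $x\in X$, the solution $\xi[x,\Upsilon(\cdot)x]$ vanishes for $t\geq\tau_*$.
\item[(ii)] $\Theta=\Theta P$.
\item[(iii)] The $H^2$ norms in time of $\Theta$ and $\Xi$ are at most $C_1\varepsilon$, where $C_1$ depends only on $\delta$, $b$ and the plant.
\end{itemize}
\end{lemma}
\end{framed}

\begin{proof}
For a smooth $E:\R\to\Lb(X)$ supported in $[\tau,\tau+2\delta]$ define
$$\Rc E=R*E',\qquad\rho_GE=P(\Rc E)'-PE+G(N*E'').$$
Convolving \eqref{eq:N} with $E''$ gives
\begin{equation}\label{eq:RE}
\Rc E-S(\Rc E)'+SE=N*E'' .
\end{equation}
Since $R$ is constant on $[\delta,\infty)$, the operation $\Rc$ extends the support of $E$ by at most $\delta$ to the right. By \eqref{eq:RE} the same is true of $\rho_G$. Both operations commute with differentiation and with multiplication on the right by a constant operator. Moreover
\begin{equation}\label{eq:loss}
\|\Rc E\|_{C^k}\leq C\|E\|_{C^{k+1}},\qquad\|\rho_GE\|_{C^k}+\|\rho_{G^*}E\|_{C^k}\leq C\|E\|_{C^{k+2}} .
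\end{equation}
Here $C$ depends on $G$ only through $b$, because only the values of $N$ on $[0,3\delta]$ enter.

Suppose that $F$ is smooth on $(0,\infty)$, that $F(t)X\subset\Dom(A_G)$ and that $F'-A_GF=E$. By \eqref{eq:AG} we have $F-S(F'-E)=\gamma F$ and $P(F'-E)+G\gamma F=0$. Together with \eqref{eq:RE}, this shows that $\Psi=F-\Rc E$ satisfies
\begin{equation}\label{eq:corr}
\Psi-S\Psi'=\gamma F-N*E'',\qquad P\Psi'+G(\Psi-S\Psi')=-\rho_GE .
\end{equation}
In particular $\Psi-S\Psi'$ has range in $\Hs$. We use this correction twice, once for $G$ and once for $G^*$.

Let $\chi$ be a smooth function equal to $1$ for $t\leq\tau$ and to $0$ for $t\geq\tau+\delta$, with derivatives bounded in terms of $\delta$. Put $E_k=\chi^{(k)}\Sg^G$. Then
$$E_k'-A_GE_k=E_{k+1},\qquad(E_k^*)'-A_{G^*}E_k^*=E_{k+1}^* .$$
Define
$$F=E_0-(\Rc E_1^*)^*,\qquad E=E_1-(\Rc E_2^*)^*,\qquad\Psi=F-\Rc E,\qquad\Upsilon=-\rho_GE .$$
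Since $(\Rc E_k^*)^*=E_k'*R^*$, we have $F'-A_GF=E$, and $E$ is supported in $[\tau,\tau+2\delta]$. The function $\Psi$ equals $\Sg^G$ for $t\leq\tau$ and vanishes for $t\geq\tau_*$. Comparing \eqref{eq:corr} with \eqref{eq:strong} gives $\xi[x,\Upsilon x]=\Psi x$, which proves (i).

Next apply \eqref{eq:corr} with $G^*$, $E_1^*$ and $E_2^*$ in place of $G$, $F$ and $E$. The corrected function is now $E_1^*-\Rc E_2^*=E^*$. Taking adjoints we obtain
$$(E-E'S)(I-P)=0,\qquad E'P+(E-E'S)G=-(\rho_{G^*}E_2^*)^* .$$
Applying $-\rho_G$ to these identities gives (ii) and $\Xi=\rho_G\big((\rho_{G^*}E_2^*)^*\big)$. By \eqref{eq:loss}, the $C^2$ norms of $\Xi$ and of $\Theta=-\rho_G(E-E'S)$ are bounded by a constant times the $C^6$ norms of $E_1$ and $E_2$. So (iii) follows from \eqref{eq:hyp}.
\end{proof}

We now turn this input into a feedback. The state of the controller will encode the inputs planned for the future. Let
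$$Y=\{v\in H^2(0,\infty;\Hs):v=0\text{ on }[\tau_*,\infty)\},\qquad\|v\|_Y=\varepsilon^{-1/2}\|v\|_{H^2}.$$
The left shift $\Sigma_tv=v(t+\cdot)$ is a contraction semigroup on $Y$ with $\Sigma_{\tau_*}=0$. Denote its generator by $\partial$ and let $\Pi v=v(0)$. We regard $\Upsilon$ as an operator from $X$ to $Y$, and $\Theta$ and $\Xi$ as operators from $\Hs$ to $Y$. Then
\begin{equation}\label{eq:small}
\|\Pi\|\leq\sqrt\varepsilon,\qquad\|\Theta\|,\ \|\Xi\|\leq C_1\sqrt\varepsilon,\qquad\Pi\Upsilon=0,\qquad\Pi\Theta=0 .
\end{equation}
So $Z=\partial-\Theta\Pi$ generates a semigroup on $Y$ with $\|e^{tZ}\|\leq e^{\beta t}$, where $\beta=C_1\varepsilon$. The state space of the controller is the closed subspace
$$M=\{v\in Y:\ \xi[0,v](\tau_*)=0\}.$$

\begin{framed}
\begin{proposition}\label{pr:delay}
The space $M$ contains $\Xi\Hs$ and is invariant under $e^{tZ}$. For each $(x,\zeta_0)\in X\times M$, the coupled system
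\begin{equation}\label{eq:loop}
\xi=\xi[x,\Pi\zeta],\qquad\zeta(t)=e^{tZ}\zeta_0+\int_0^te^{(t-s)Z}\,\Xi\gamma\xi(s)\dd s
\end{equation}
has a solution in $X\times M$ which vanishes for $t\geq\tau_*$ and satisfies $\|\xi\|_{L^2(0,\infty;\V)}\leq C(\|x\|+\|\zeta_0\|)$.
\end{proposition}
\end{framed}

\begin{proof}
For any $(x,v)\in X\times Y$ put $\xi=\xi[x,v]$ and $\zeta(t)=\Sigma_tv-\Upsilon\xi(t)$. Then $\Pi\zeta(t)=v(t)$. If $v$ is smooth, \eqref{eq:strong} and Lemma \ref{lm:cut}(ii) give, for $t>0$,
$$\dot\zeta-\partial\zeta=\Upsilon'\xi-\Upsilon\dot\xi=\Upsilon'\gamma\xi-\Theta P\dot\xi=\Xi\gamma\xi-\Theta\Pi\zeta .$$
So \eqref{eq:loop} holds with $\zeta_0=v-\Upsilon x$. By density and \eqref{eq:energy}, this remains true for all $v\in Y$.

By Lemma \ref{lm:cut}(i), we have $\xi[x,v](\tau_*)=0$ if and only if $v-\Upsilon x\in M$. Given $\zeta_0\in M$, take $v=\zeta_0+\Upsilon x$. Then $\xi$ and $\zeta$ vanish for $t\geq\tau_*$, and the bound on $\xi$ follows from \eqref{eq:energy}. The solution with data $(\xi(t),\Sigma_tv)$ is $\xi(t+\cdot)$, which also vanishes at $\tau_*$. Therefore $\zeta(t)\in M$ for all $t\geq0$.

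Take $\zeta_0=0$ and $x\in\Dom(A_G)$. On $[0,\tau]$ the function $\xi=\Sg^Gx$ is continuous in $\V$, so $\zeta(t)/t\to\Xi\gamma x$ as $t\to0$. Since $\Dom(A_G)$ is dense in $\V$, we get $\Xi\Hs\subset M$.

Finally take $x=0$. Let $B_s\zeta_0$ be the Laplace transform of $\Xi\gamma\xi$ at $s>\beta$. Then $B_s\in\Lb(M)$ and $\|B_s\|\leq C/\sqrt s$. The Laplace transform of $\zeta$ is $(s-Z)^{-1}(I+B_s)\zeta_0$, and it lies in $M$. For large $s$ the operator $I+B_s$ maps $M$ onto $M$, so $(s-Z)^{-1}M\subset M$. Hence $M$ is invariant under $e^{tZ}$.
\end{proof}

\section{From the delay line to a static gain}\label{sec4}

The spaces $X\oplus M$, $X_1$ and $\Hs\oplus M$ again satisfy \eqref{eq:H}. So Lemma \ref{lm:form} associates a semigroup on $X\oplus M$ with every bounded operator on $\Hs\oplus M$. The system \eqref{eq:loop} is not of this kind, because $Z$ is unbounded. For a step size $h>0$ we therefore introduce the finite-difference approximation
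$$Z_h=\frac{e^{hZ}-I}{h}\bigg|_M,\qquad\widehat G_h=\begin{bmatrix}G&-\Pi\\-\Xi&-Z_h\end{bmatrix}\in\Lb(\Hs\oplus M).$$
The semigroup $\Sg^{\widehat G_h}$ solves \eqref{eq:loop} with $Z_h$ in place of $Z$. For small $h$ we have $-Z_h\geq-(e^{\beta h}-1)/h\geq-2\beta$. With \eqref{eq:small} this gives
\begin{equation}\label{eq:eta}
\widehat G_h\geq-\kappa-\eta,\qquad\text{where }\ \eta=2(1+C_1)(\sqrt\varepsilon+\varepsilon).
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:fd}
We have $|\Sg^{\widehat G_h}|_{[\tau+5\delta,\tau+6\delta]}\to0$ as $h\to0$.
\end{proposition}
\end{framed}

\begin{proof}
Let $J=(\tau+4\delta,\tau+7\delta)$. In this proof the constants may depend on $G$, but not on $h$.

\noindent{\bf Step 1.} We compare $e^{tZ_h}$ with $e^{tZ}$. Let $Y^\infty$ be the set of $C^\infty$ functions in $Y$. The operator $Z$ maps $Y^\infty$ into itself, and $\Xi\Hs\subset Y^\infty$. The formula
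$$e^{tZ}v=\Sigma_tv-\int_0^t\Sigma_{t-s}\Theta\Pi e^{sZ}v\dd s$$
shows that $e^{\tau_*Z}Y\subset Y^\infty$. By the closed graph theorem, $Z^k\Xi$ and $Z^ke^{\tau_*Z}$ are bounded for all $k$. Also $\Pi Zv=v'(0)$ extends boundedly to $Y$. Consequently $\Pi e^{tZ}$ and $e^{tZ}\Xi$ are norm continuous for $t\geq0$, and $e^{tZ}$ is norm continuous for $t\geq\tau_*$.

As in Hille's exponential formula \cite{HP}, on $M$ we have
$$e^{tZ_h}=\sum_{n\geq0}e^{-t/h}\frac{(t/h)^n}{n!}\,e^{nhZ}.$$
This is the expectation of $e^{sZ}$ for a random time $s$ with mean $t$ and variance $th$. The expectation of $e^{2\beta s}$ stays bounded for bounded $t$. By Chebyshev's inequality,
\begin{equation}\label{eq:hille}
\sup_{t\leq\tau+7\delta}\Big(\|\Pi(e^{tZ_h}-e^{tZ})\|+\|(e^{tZ_h}-e^{tZ})\Xi\|\Big)+\sup_{t\in J}\|e^{tZ_h}-e^{tZ}\|\to0 .
\end{equation}
For $t\in J$ the probability that $s<\tau_*$ is at most $e^{-c/h}$ for some $c>0$, while $\|Z_h^k\|\leq C_kh^{-k}$. Also $\|Z_h^kv\|\leq C_k\|Z^kv\|$ for $v\in M\cap\Dom(Z^k)$. Therefore
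\begin{equation}\label{eq:smooth}
\|Z_h^k\Xi\|+\sup_{t\in J}\|Z_h^ke^{tZ_h}\|\leq C_k\qquad\forall\,k\geq0 .
\end{equation}

\noindent{\bf Step 2.} We show that $\sup_{t\in J}\|\Sg^{\widehat G_h}_t\|\to0$. Let $(x,\zeta_0)$ be a unit vector of $X\oplus M$; all estimates below are uniform in this vector. Let $(\xi,\zeta)$ be given by Proposition \ref{pr:delay} and let $(\xi_h,\zeta_h)=\Sg^{\widehat G_h}(x,\zeta_0)$. Put
$$\tilde\zeta(t)=e^{tZ_h}\zeta_0+\int_0^te^{(t-s)Z_h}\,\Xi\gamma\xi(s)\dd s .$$
By \eqref{eq:hille}, $\Pi(\tilde\zeta-\zeta)\to0$ uniformly on $[0,\tau+7\delta]$ and $\tilde\zeta-\zeta\to0$ uniformly on $J$. The pair $(\xi_h-\xi,\zeta_h-\tilde\zeta)$ solves the equation associated with $\widehat G_h$, with zero initial state and with the source $\ip{\Pi(\tilde\zeta-\zeta)}{\gamma\varphi}$ in its first component. By \eqref{eq:energy} and \eqref{eq:eta} it tends to zero uniformly. Since $(\xi,\zeta)=0$ on $J$, the claim follows.

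\noindent{\bf Step 3.} We bound the time derivatives on $J$, which exist because $\Sg^{\widehat G_h}$ is analytic. By \eqref{eq:energy}, $\xi_h$ is bounded in $L^2(0,\tau+7\delta;\V)$. The integral formula for $\zeta_h$ and \eqref{eq:smooth} then show that $Z_h^k\zeta_h$ is bounded on $J$ for each $k$.

Suppose that $\xi_h,\dots,\xi_h^{(k)}$ are bounded in $L^2_{\rm loc}(J;\V)$. From
$$\zeta_h^{(n)}=Z_h^n\zeta_h+\sum_{i=0}^{n-1}Z_h^{n-1-i}\,\Xi\gamma\xi_h^{(i)}$$
we see that $\zeta_h^{(n)}$ is bounded in $L^2_{\rm loc}(J;M)$ for $n\leq k+1$. Differentiating \eqref{eq:forced} $k$ times, with $v=\Pi\zeta_h$, bounds $\xi_h^{(k+1)}$ in $L^2_{\rm loc}(J;\V')$. For $\psi\in C_c^\infty(J)$, the function $\psi\xi_h^{(k+1)}$ therefore solves the equation for $a_G$ with zero initial state and a source bounded in $L^2(J;\V')$. By \eqref{eq:energy} it is bounded in $L^2(J;\V)$.

By induction and the Sobolev embedding, every derivative of $(\xi_h,\zeta_h)$ is bounded on compact subsets of $J$. Interpolating between these bounds and Step 2 proves the proposition.
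\end{proof}

Next we store the state of the controller in $\Hs$. This is the only place where $\dim\Hs=\infty$ is used. Let $\{e_i\}$ be an orthonormal basis of $\Hs$ and let $\Hs_m$ be the closed span of $\{e_i:i>m\}$. Choose a unitary operator $Q_m:X\to X\oplus M$ which is the identity on $\Hs_m^\perp$ and maps $\Hs_m$ onto $\Hs_m\oplus M$. Then $Q_m\Hs=\Hs\oplus M$, and
\begin{equation}\label{eq:Qm}
Q_mx\to(x,0)\quad\text{uniformly for $x$ in compact subsets of }X.
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:embed}
Let $\widehat G\in\Lb(\Hs\oplus M)$ and put $G_m=Q_m^*\widehat GQ_m\in\Lb(\Hs)$. For each compact interval $J\subset(0,\infty)$,
$$\lim_{m\to\infty}\big|\Sg^{G_m}-Q_m^*\Sg^{\widehat G}Q_m\big|_J=0 .$$
\end{proposition}
\end{framed}

\begin{proof}
Define $\iota,\iota_m\in\Lb(\V,X)$ by $\iota u=u$ and $\iota_mu=Q_m^*(u^\circ,0)+\gamma u$. Since $X_1$ is compactly embedded in $X$, \eqref{eq:Qm} gives $\|\iota_m-\iota\|\to0$. Let $L_m\in\Lb(\V)$ represent the form $a_{G_m}$. The map $u\mapsto Q_m\iota_mu=(u^\circ,0)+Q_m\gamma u$ is unitary from $\V$ onto the form domain of $a_{\widehat G}$, and it carries $a_{G_m}$ to $a_{\widehat G}$. Hence, for a large $\omega$ independent of $m$,
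\begin{align*}
(\omega-A_{G_m})^{-1}&=\iota\,(L_m+\omega\iota^*\iota)^{-1}\iota^*,\\
Q_m^*(\omega-A_{\widehat G})^{-1}Q_m&=\iota_m(L_m+\omega\iota_m^*\iota_m)^{-1}\iota_m^* .
\end{align*}
By \eqref{eq:coer}, both inverses on the right have norm at most $2$. So the difference of the two resolvents tends to zero in norm.

Since $\|G_m\|=\|\widehat G\|$, \eqref{eq:coer} also places the numerical ranges of all these generators in one sector of half-angle less than $\pi/2$. The resolvent identity extends the convergence to each point of a fixed contour around this sector. Dominated convergence in the contour integrals for the semigroups and their derivatives completes the proof.
\end{proof}

The following theorem collects what we need from Sections \ref{sec3} and \ref{sec4}. Note that $\eta$ in \eqref{eq:eta} depends only on $\delta$, $b$ and $\varepsilon$.

\begin{framed}
\begin{theorem}\label{th:step}
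Assume \eqref{eq:hyp} and let $\eta=\eta(\delta,b,\varepsilon)$. For every $\varepsilon'>0$ and every compact set $\K\subset\Hs$ there is a $G'\in\Lb(\Hs)$ such that
\begin{gather}
G'\geq-\kappa-\eta,\qquad|\Sg^{G'}|_{[\tau+5\delta,\tau+6\delta]}\leq\varepsilon',\label{eq:step1}\\
\|(G'-G)g\|+\|(G'-G)^*g\|\leq\eta\,(1+\|g\|)\qquad\forall\,g\in\K .\label{eq:step2}
\end{gather}
\end{theorem}
\end{framed}

\begin{proof}
Fix $h$ so small that \eqref{eq:eta} holds and the quantity in Proposition \ref{pr:fd} is at most $\varepsilon'/2$. Let $G_m=Q_m^*\widehat G_hQ_m$. By Proposition \ref{pr:embed}, $G'=G_m$ satisfies \eqref{eq:step1} for all large $m$. By \eqref{eq:Qm}, uniformly for $g\in\K$,
$$\|(G_m-G)g\|=\|\widehat G_hQ_mg-Q_mGg\|\to\|\Xi g\|,$$
and likewise $\|(G_m-G)^*g\|\to\|(\Pi|_M)^*g\|$. By \eqref{eq:small} the two limits add up to at most $\eta\|g\|$. So \eqref{eq:step2} holds for all large $m$.
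\end{proof}

\section{Motion planning}\label{sec5}

We first iterate Theorem \ref{th:step} in the abstract setting and then return to the PDE.

\begin{framed}
\begin{theorem}\label{th:abs}
Let $X$, $X_1$ and $\Hs$ be as in Section \ref{sec3}. Suppose that $\dim\Hs=\infty$ and that the plant is null controllable in every time. Then for each $T>0$ there is a $K_0\in\Lb(\Hs)$ such that $S+K_0P$ is the inverse of the generator of a strongly continuous semigroup $\Sg$ on $X$ with $\Sg_T=0$. For some $\omega,C>0$,
\begin{equation}\label{eq:bounds}
\|\Sg_t\|\leq e^{\omega t}\quad\forall\,t\geq0,\qquad\int_0^T\|\Sg_tx\|_\V^2\dd t\leq C\|x\|^2\quad\forall\,x\in X.
\end{equation}
Any prescribed $\omega>0$ can be achieved if $T$ is large enough.
\end{theorem}
\end{framed}

\begin{proof}
{\bf Step 1.} We construct a sequence of gains. Let
$$\delta_0=\min\{1,T/20\},\qquad\delta_j=2^{-j}\delta_0,\qquad\tau_j=T-10\delta_j .$$
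Then $\tau_{j+1}=\tau_j+5\delta_j$. Take $G_0=I$, $\kappa_0=0$ and $\varepsilon_0=|\Sg^{G_0}|_{[\tau_0,\tau_0+\delta_0]}$. Choose $b_0$, depending only on $\delta_0$, such that \eqref{eq:hyp} holds for these data. Let $\eta_0=\eta(\delta_0,b_0,\varepsilon_0)$. Let $\omega$ be given by Lemma \ref{lm:form} for $\kappa=2\eta_0$, and put $\omega_1=\omega+1$. Fix dense sequences $\{x_i\}$ in $X$ and $\{g_i\}$ in $\Hs$.

Suppose that \eqref{eq:hyp} holds for $G_j,\kappa_j,\tau_j,\delta_j,b_j,\varepsilon_j$, and that $\eta_j=\eta(\delta_j,b_j,\varepsilon_j)\leq2^{-j}\eta_0$. Write $\Phi_j=(\omega_1-A_{G_j})^{-1}$. We make three choices, in this order.
\begin{enumerate}
\item Let $r$ be the largest norm of an element of $\K_{\delta_{j+1}}$ and put $b_{j+1}=2r\|G_j\|+\eta_j(1+r)$.
\item Choose $\varepsilon_{j+1}\in(0,2^{-j})$ such that $\eta(\delta_{j+1},b_{j+1},\varepsilon_{j+1})\leq2^{-j-1}\eta_0$.
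\item Apply Theorem \ref{th:step} with $\varepsilon'=\varepsilon_{j+1}$ and $\K=\K_{\delta_{j+1}}\cup\{g_i,\ \gamma\Phi_jx_i:i\leq j\}$, and call the resulting gain $G_{j+1}$.
\end{enumerate}
By \eqref{eq:step1}--\eqref{eq:step2}, condition \eqref{eq:hyp} holds at level $j+1$ with $\kappa_{j+1}=\kappa_j+\eta_j$. There is no circularity, because $b_{j+1}$ involves $\|G_j\|$ and not $\|G_{j+1}\|$. For all $j$ we have $G_j\geq-2\eta_0$, and therefore
\begin{equation}\label{eq:unif}
\|\Sg^{G_j}_t\|\leq e^{\omega t},\qquad\|\Sg^{G_j}_T\|\leq e^{\omega T}\varepsilon_j\to0 .
\end{equation}

\noindent{\bf Step 2.} We pass to the limit. Subtract the variational equations for $\Phi_{j+1}x_i$ and $\Phi_jx_i$. For $j\geq i$, \eqref{eq:coer} and \eqref{eq:step2} give
$$\|\Phi_{j+1}x_i-\Phi_jx_i\|_\V\leq2\|(G_{j+1}-G_j)\gamma\Phi_jx_i\|\leq C\eta_j(1+\|x_i\|).$$
Since $\|\Phi_j\|\leq1$, the operators $\Phi_j$ converge strongly to some $\Phi\in\Lb(X)$.

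We claim that $\Phi$ has dense range. Let $\Phi^*x=0$ and put $u_j=\Phi_j^*x$. By \eqref{eq:coer}, $\frac12\|u_j\|_\V^2\leq\ip x{u_j}=\ip{\Phi_jx}x\to0$. For $\varphi=\varphi^\circ+g_i$ with $\varphi^\circ\in X_1$ we have
$$\ip x\varphi=\omega_1\ip{u_j}\varphi+(u_j^\circ,\varphi^\circ)_1+\ip{\gamma u_j}{G_jg_i}.$$
By \eqref{eq:step2} the sequence $G_jg_i$ is bounded in $j$, so the right side tends to zero. Such $\varphi$ are dense in $X$. Hence $x=0$, which proves the claim.

We use the Trotter--Kato theorem in the following form \cite[Theorem III.4.9]{EN}. Suppose that a sequence of semigroups is bounded by $e^{\omega t}$, and that their resolvents at a point $\omega_1>\omega$ converge strongly to an operator with dense range. Then the semigroups converge strongly to a strongly continuous semigroup whose generator has this operator as its resolvent. Call the limit $\Sg$ and its generator $A_\infty$. By \eqref{eq:unif}, $\Sg_T=0$ and $\|\Sg_t\|\leq e^{\omega t}$. The second bound in \eqref{eq:bounds} follows from \eqref{eq:energy} and weak lower semicontinuity.

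\noindent{\bf Step 3.} We identify the generator. It is invertible, with inverse $-\int_0^T\Sg_t\dd t$. Every point of its graph is a limit of points of the graphs of $A_{G_j}$. So \eqref{eq:AG} shows that $A_\infty^{-1}-S$ has range in $\Hs$. If $w\perp\Hs$, then \eqref{eq:AG} gives $A_{G_j}Sw=w$ for all $j$, and hence $A_\infty Sw=w$. So $A_\infty^{-1}-S$ vanishes on $\Hs^\perp$. Therefore $A_\infty^{-1}=S+K_0P$ with $K_0\in\Lb(\Hs)$.

It remains to consider large $T$. For $T\geq20$, $\delta_0$ and $b_0$ do not depend on $T$. The operator $A_{G_0}$ is self-adjoint and negative definite, so $\varepsilon_0$ and $\kappa=2\eta_0$ tend to zero as $T\to\infty$. For small $\kappa$,
$$\kappa\|\gamma u\|^2\leq2\kappa\|u\|^2+2\kappa\|u^\circ\|^2\leq2\kappa\|u\|^2+\|u^\circ\|_1^2 .$$
Hence every $\Sg^{G_j}_t$, and so also $\Sg_t$, has norm at most $e^{2\kappa t}$.
\end{proof}

Our main result follows.

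\begin{framed}
\begin{theorem}\label{th:main}
Let $d\geq2$, let $\Omega,\Gamma,\theta,\lambda,\mu$ be as in Section \ref{sec2} and assume (NC). Let $T>0$.
\begin{itemize}
\item[(a)] There is a $K\in\Lb(H^{1/2}(\Gamma),U)$ such that the operator $\A$ in \eqref{eq:AK} generates a strongly continuous semigroup $\Tg$ on $L^2(\Omega)$ with $\Tg_T=0$. The boundary value $f$ of $\Tg_tu_0$ satisfies $\|f\|_{L^2(0,T;U)}\leq C\|u_0\|_{L^2(\Omega)}$. Moreover $\|\Tg_t\|\leq e^{(\mu+\omega)t}$ for some $\omega>0$, which can be prescribed if $T$ is large enough.
\item[(b)] There is a $W\in\Lb(U,L^2(\Omega))$ such that $u\mapsto y=f-Kz$ is a bijection from the smooth trajectories on $\R$ onto $C^\infty(\R;U)$, with inverse \eqref{eq:flat}. The gain $K$ solves Problem \ref{prob}.
\item[(c)] There is a $K_1\in\Lb(L^2(\Gamma))$ such that \eqref{eq:plant} with the boundary condition $f=K_1(\dot f-\mu f+z)$ defines a strongly continuous semigroup for $(u,f)$ on $L^2(\Omega)\times L^2(\Gamma)$ which vanishes at time $T$.
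\end{itemize}
\end{theorem}
\end{framed}

\begin{proof}
(a) Take $X=L^2(\Omega)$, $\Hs=DU$ and $X_1=H^1_0(\Omega)$, with the inner product given by the form of $-A$. The operator $S$ of Section \ref{sec3} is then $A^{-1}$. Since $d\geq2$, we have $\dim\Hs=\infty$.

To check \eqref{eq:H}, let $g\in X_1\cap\Hs$. By \eqref{eq:D}, $(g,\varphi)_1=-\ip g{A\varphi}=0$ for all $\varphi\in\Dom(A)$ that vanish near $\partial\Omega$. Such $\varphi$ are dense in $H^1_0(\Omega)$. Indeed $\Dom(A)$ is dense, and it is stable under cut-offs that vary only in a thin boundary layer where $\theta$ is smooth. The cut-off functions converge in $H^1_0(\Omega)$ by Hardy's inequality. So $g=0$.

Let $u$ be a solution given by (NC), with initial state $x$ and input $f$, both extended by zero after time $\delta$. Put $\tilde u=e^{-\mu t}u$ and $\tilde f=e^{-\mu t}f$. Then $\tilde u\in L^2(0,\infty;X)$, and the weak form of the PDE reads
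\begin{equation}\label{eq:weak}
\int_0^t\tilde u\dd s-S\big(\tilde u(t)-x\big)=D\int_0^t\tilde f\dd s .
\end{equation}
So \eqref{eq:NC} holds and Theorem \ref{th:abs} provides $K_0$ and $\Sg$. Write $V=S+K_0P$.

By \eqref{eq:D}, the map $w\mapsto\partial_\nu Sw|_\Gamma$ is the adjoint of $D$. It vanishes on $\Hs^\perp$ and is an isomorphism from $\Hs$ onto $H^{1/2}(\Gamma)$. Hence there is a bounded $K$ with $K_0Pw=DK(\partial_\nu Sw|_\Gamma)$ for all $w$. Then $\A=V^{-1}+\mu$ and $\Tg_t=e^{\mu t}\Sg_t$. The estimates follow from \eqref{eq:bounds}, since $\gamma u=Df$.

(b) The operator $I+\mu V=\A V$ is invertible. Put $W=(I+\mu V)^{-1}D$. By the choice of $K$, equations \eqref{eq:plant}--\eqref{eq:law} are equivalent to $u-V(\dot u-\mu u)=Dy$. Since $\A^{-1}=(I+\mu V)^{-1}V$, this says that
$$u-Wy\in\Dom(\A),\qquad\dot u=\A(u-Wy).$$
Duhamel's formula for $u-Wy$ gives \eqref{eq:mild}. Applying it on $[t-T,t]$ shows that every smooth trajectory on $\R$ satisfies \eqref{eq:flat}. Conversely, for smooth $y$ the function \eqref{eq:flat} is smooth, and integration by parts with $\Tg_T=0$ shows that it solves the equation above. Finally, a steady state satisfies $u_{ss}=W(f_{ss}-Kz_{ss})$. For the constant signal in Problem \ref{prob}, \eqref{eq:mild} thus becomes $u(t)=u_{ss}+\Tg_t(u_0-u_{ss})$.

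(c) Now take $X=L^2(\Omega)\times L^2(\Gamma)$, $X_1=H^1_0(\Omega)\times\{0\}$ and $\Hs=\{(Df,f):f\in L^2(\Gamma)\}$. Then \eqref{eq:H} is clear, and the abstract operator $S$ maps $(w,g)$ to $(A^{-1}w,0)$. By \eqref{eq:weak}, the pair $(\tilde u,\tilde f)$ satisfies \eqref{eq:NC} for every initial state $(x,f_0)$. So Theorem \ref{th:abs} applies.

Regard $D$ as an operator on $L^2(\Gamma)$. Then $P(w,g)=(Dq,q)$ with $q=(I+D^*D)^{-1}(D^*w+g)$. Hence, for some $K_1\in\Lb(L^2(\Gamma))$, the relation $(u,f)=(S+K_0P)(w,g)$ means that
$$u-Df=A^{-1}w,\qquad f=K_1(D^*w+g).$$
For the semigroup $e^{\mu t}\Sg_t$ we have $(w,g)=(\dot u-\mu u,\dot f-\mu f)$, and $D^*w=z$ by \eqref{eq:D}. This is the stated boundary condition.
\end{proof}

\begin{remark}
For the heat equation $\mu$ may be taken negative. So for large $T$ there is a boundary condition under which the $L^2$ norm of every solution decreases monotonically and is zero at time $T$.
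\end{remark}

\begin{remark}
Suppose that a term $F(u)$ is added to \eqref{eq:pde1}, where $F(0)=0$ and $F$ is Lipschitz on $L^2(\Omega)$ with constant $\ell$. An error in $\lambda$ is an example. Let $y=0$ and $q=\ell\int_0^T\|\Tg_t\|\dd t$. Duhamel's formula gives $\|u(t)\|\leq q\sup_{[t-T,t]}\|u\|$ for $t\geq T$. If $q<1$, the maximum of $\|u\|$ over successive intervals of length $T$ therefore decreases at least by the factor $q$. We make no claim about robustness to delays or to errors in $\theta$.
\end{remark}

\section{Null controllability and the number of inputs}\label{sec6}

We return to the abstract setting and show that both hypotheses of Theorem \ref{th:abs} are needed. The next proposition covers every static linear feedback with finitely many actuators or finitely many sensors, including state feedback.

\begin{framed}
\begin{proposition}\label{pr:rank}
If $F\in\Lb(X)$ has finite rank, then $V=S+F$ is not the inverse of the generator of a strongly continuous semigroup that vanishes at some time. In particular, Problem \ref{prob} has no solution of finite rank, and it has no solution at all when $d=1$.
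\end{proposition}
\end{framed}

\begin{proof}
Suppose that such a semigroup $\Sg$ exists, with $\Sg_T=0$. For all $s\in\mathbb C$,
$$(I-sV)^{-1}=I-s\int_0^Te^{-st}\,\Sg_t\dd t .$$
Hence $\phi(s)=\det\big(I+sF(I-sV)^{-1}\big)$ is entire, of exponential type and polynomially bounded on the imaginary axis. Also $\phi(0)=1$. The identity
$$I-sS=\big(I+sF(I-sV)^{-1}\big)(I-sV)$$
shows that the zeros $s_k$ of $\phi$ are the reciprocals of the nonzero eigenvalues of $S$. They are real and there are infinitely many. By Hadamard's factorization theorem,
$$\phi(ir)\,\phi(-ir)=\prod_k\big(1+r^2/s_k^2\big)\qquad\forall\,r\in\R .$$
The product grows faster than any polynomial, which is a contradiction. For the last statement, take $u_{ss}=0$ and note that $\dim U\leq2$ when $d=1$.
\end{proof}

\begin{framed}
\begin{theorem}\label{th:iff}
Let $X$, $X_1$ and $\Hs$ be as in Section \ref{sec3}. The following are equivalent.
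\begin{itemize}
\item[(i)] The plant is null controllable in every time and $\dim\Hs=\infty$.
\item[(ii)] For every $T>0$ there is a $K_0\in\Lb(\Hs)$ such that $S+K_0P$ is the inverse of the generator of a strongly continuous semigroup $\Sg$ with $\Sg_T=0$.
\end{itemize}
\end{theorem}
\end{framed}

\begin{proof}
By Theorem \ref{th:abs}, (i) implies (ii). Assume (ii). Proposition \ref{pr:rank} gives $\dim\Hs=\infty$. The function $u(t)=\Sg_tx$ vanishes for $t\geq T$ and satisfies $\int_0^tu\dd s=(S+K_0P)(u(t)-x)$. This implies \eqref{eq:NC}.
\end{proof}

\end{document}
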